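\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\curl}{curl}
\numberwithin{equation}{section}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[Theorem]{Assumption}

\begin{document}

\title[Semiglobal Output Regulation of the Boussinesq Equations]{Semiglobal Robust Output Regulation of the Two-Dimensional Boussinesq Equations with No-Slip Walls}
\author{Claude}
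\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider tracking of velocity and temperature averages over disjoint interior regions for the nonlinear Boussinesq equations in a smooth, simply connected planar domain with no-slip walls. Given arbitrary bounds on the physical parameters and on suitable norms of the initial state, the disturbances and the reference, we construct a finite-dimensional time-varying controller that keeps the state and the inputs bounded for all time. From a prescribed time on, it keeps the tracking error below any prescribed positive continuous function. The controller uses finitely many force and heat actuators in an arbitrarily small region adjacent to the wall, and finitely many auxiliary sensors in that region and along the wall. No smallness condition, spectral condition or signal model is needed. The proof uses remotely generated potential flows to create a virtual wall next to the real one. This gives a vorticity estimate that is independent of the size of the control.
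\end{abstract}
\keywords{Robust output regulation, Boussinesq equations, no-slip condition, Runge approximation}

\maketitle

\section{Introduction}

We study velocity and temperature control in a two-dimensional room whose air obeys the full nonlinear Boussinesq equations. The output $y(t)$ consists of finitely many weighted averages of the velocity and the temperature, taken away from the actuators. The goal is to achieve
\begin{equation}\label{Eq:goal}
|y(t)-y_{ref}(t)|\le \EE(t)\qquad\text{for all } t\ge t_0
\end{equation}
with a bounded state and bounded inputs, in spite of unknown disturbances and unknown physical parameters. The time $t_0>0$ and the continuous tolerance $\EE>0$ are prescribed. An exponentially decaying $\EE$ gives exponential output regulation.

Huhtala, Paunonen and Hu \cite{HPH} solved the robust output regulation problem for a room model linearized at a steady state, using the controller of \cite{PP}. They assume stabilizability, detectability and the absence of transmission zeros, and their signals have finitely many known frequencies. A linearization describes the room only while the signals are small. Their work therefore leaves open whether the nonlinear flow can be regulated at the amplitudes one chooses.

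Our main result, Theorem \ref{thm:main}, shows that it can. For every bound $R$ on the data, one finite-dimensional controller achieves \eqref{Eq:goal} for all parameters, initial states, disturbances and references within that bound. The reference is any bounded signal with two bounded derivatives, and no steady state is involved. As a consequence, bounded inputs can also produce $y(t)=y_{ref}(t)$ exactly for all $t\ge t_0$.

The setting differs from that of \cite{HPH} in the following ways.
\begin{itemize}
\item The fluid domain is smooth and simply connected, with no-slip walls at a fixed temperature. The averages are taken over disjoint interior regions, as specified in Assumption \ref{ass:sensors}.
\item The actuators are body forces and heat sources in a small set $\OO$ touching the wall, for instance fans and heaters in a duct behind the inlet. Seen from the room, the duct is a dynamic boundary actuator.
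\item Besides the regulation error, the controller reads finitely many averages in $\OO$ and in a thin layer along the whole wall. The numbers of actuators and sensors depend on $R$ and $t_0$, but not on $\EE$.
\item The controller has a time-varying gain, which is unbounded if $\inf\EE=0$. The inputs remain bounded. Measurements are assumed to be free of noise.
\end{itemize}

The main difficulty is to keep the flow bounded. An input that pins down a remote output also feeds energy into the fluid, and the input has to grow with the flow. The energy inequality therefore does not close. In two dimensions one may turn to the enstrophy, which is conserved by transport along any incompressible flow, however large. But a no-slip wall produces vorticity. We overcome this by using finitely many potential flows to hold the stream function nearly fixed on a curve at a small distance from the wall. With this \emph{virtual wall} in place, viscous dissipation dominates the production of enstrophy at the real wall (Lemma \ref{lem:coercive} and Proposition \ref{prop:wall}). Further potential flows can then be added without affecting the estimate. Some of them set the velocity outputs. Others are fast jets that carry a temperature gradient from $\OO$ to each temperature sensor, and the temperature outputs are regulated by translating these jets.

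Earlier work on output regulation of nonlinear flows is, as far as we know, local or computational. Finitely many harmonics of small periodic signals are regulated in \cite{NB} for a class of nonlinear distributed parameter systems and in \cite{HP} for fluid flows. Numerical methods based on the regulator equations are developed in \cite{AG}. The forwarding method of \cite{VB} treats constant references for contraction semigroups. For large data, global controllability of the Navier--Stokes equations with no-slip walls was recently proved in \cite{HLZ,LLWZ}. Semiglobal stabilization to a known smooth trajectory by a finite-dimensional controller was then obtained in \cite{HHLZ}. These results, which include three dimensions, steer the fluid to a given state or a given solution. They do not provide a bounded solution with a prescribed output, and they do not reject unknown persistent forces. We know of no earlier result on asymptotic tracking of large signals by non-collocated control for these equations, even without temperature.

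Several of our tools are borrowed. Potential flows were introduced into fluid control by Coron \cite{Coron}, and Glass and Horsin \cite{GH} shaped them by Runge approximation. The description of the no-slip condition as orthogonality of the vorticity to harmonic functions goes back to \cite{QV}. Boundary layer correctors built from the heat equation on a half-line are classical, and are combined with Hardy's inequality in \cite{HHLZ,LLWZ}. A two-step correction of this type is used in \cite{HLZ}. Growing gains are familiar from funnel control \cite{IRS} and prescribed-time control \cite{SWHK}. The new ingredients are the virtual wall, the enstrophy estimate it yields, and the moving jets.

In Section \ref{Sec:model} we present the model and prove the estimates for the velocity and the temperature. In Section \ref{Sec:ROR} we design the controller and prove the main result. Section \ref{Sec:room} treats exact tracking and boundary control, and Section \ref{Sec:conclusion} concludes the paper.

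We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the norm and the inner product or duality pairing of $L^2(\Omega)$, with a subscript when $\Omega$ is replaced by a subset. We set $\nabla^\perp=(-\partial_2,\partial_1)$ and $\curl v=\partial_1v_2-\partial_2v_1$, so that $\curl\nabla^\perp=\Delta$. Positive constants $c$ and $C$ may change from line to line.

\section{The Room Model}\label{Sec:model}

\subsection{The Boussinesq Equations with Actuation and Sensing}

Let $\Omega\subset\R^2$ be a bounded, simply connected domain with $C^\infty$ boundary $\Gamma$. The control region is $\OO=\Omega\cap\widetilde\OO$, where $\widetilde\OO$ is an arbitrarily small open disc centered at a point of $\Gamma$. For $\xi\in\Omega$ and $t>0$, the velocity $v$, the pressure $p$ and the temperature $\theta$ satisfy
\begin{subequations}\label{Eq:Bouss}
\begin{align}
&\partial_tv+(v\cdot\nabla)v-\nu\Delta v+\nabla p=\beta\theta\hat e_2+f_v+u_v,\qquad\nabla\cdot v=0,\\
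&\partial_t\theta+v\cdot\nabla\theta-\kappa\Delta\theta=f_\theta+u_\theta,\label{Eq:heat}\\
&v|_\Gamma=0,\qquad\theta|_\Gamma=0,\qquad v(0)=v_0,\qquad\theta(0)=\theta_0.
\end{align}
\end{subequations}
Here $\nu=1/Re$, $\kappa=1/(RePr)$, $\beta=Gr/Re^2$ and $\hat e_2=(0,1)$. The disturbances $f_v$ and $f_\theta$ are unknown and may act anywhere in $\Omega$. The inputs $u_v(t)$ and $u_\theta(t)$ will belong to fixed finite-dimensional spaces of smooth functions vanishing outside $\OO$. The output $y$ has the components
\[
y_j^v=\ip{v}{c_j},\quad j=1,\dots,n_v,\qquad\qquad y_i^\theta=\ip{\theta}{\bar c_i},\quad i=1,\dots,n_\theta .
\]
By a \emph{cell} we mean a subset of $\Omega$ that is the closure of a smooth Jordan domain.

\begin{assumption}\label{ass:sensors}
There are finitely many pairwise disjoint cells in $\Omega\setminus\overline\OO$ such that every weight vanishes outside one of them. Each cell carries either
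\begin{enumerate}[(i)]
\item one or two velocity weights $c_j\in H^{1/4}(\Omega)^2$ whose integrals $\int_\Omega c_j\in\R^2$ are linearly independent, or
\item one temperature weight $\bar c_i\in C_c^\infty(\Omega)$ with $\int_\Omega\bar c_i\ne0$.
\end{enumerate}
\end{assumption}

The plain average of a velocity component over a polygon is an example of type (i). For $R\ge1$, let $\DD_R$ be the set of data for which $v_0$ is divergence free, $v_0$ and $\theta_0$ vanish on $\Gamma$, and
\begin{equation}\label{Eq:data}
\begin{gathered}
R^{-1}\le\nu,\kappa\le R,\qquad|\beta|\le R,\qquad\|v_0\|_{H^2},\ \|\theta_0\|_{H^1}\le R,\\
\|f_v\|_{L^\infty(0,\infty;L^2)},\ \|f_\theta\|_{W^{1,\infty}(0,\infty;L^2)},\ \|y_{ref}\|_{W^{2,\infty}(0,\infty)}\le R.
\end{gathered}
\end{equation}
From now on $R$ and $t_0>0$ are fixed, and all data belong to $\DD_R$. Constants may depend on $\Omega$, $\OO$, the weights, $R$ and $t_0$. They never depend on the particular data or on the length $T$ of the time interval.

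\subsection{Abstract Formulation and Potential Flows}

Let $\GG$ be the inverse of the Dirichlet Laplacian on $\Omega$. Since $\Omega$ is simply connected, the divergence free $L^2$ fields tangent to $\Gamma$ form the space $L^2_\sigma=\nabla^\perp H_0^1(\Omega)$, and the Leray projector is $\PP=\nabla^\perp\GG\curl$. We write $v=\nabla^\perp\psi$ and $v_0=\nabla^\perp\psi_0$ with stream functions vanishing on $\Gamma$. In terms of the Stokes operator $A=-\PP\Delta$ and the total force $F$, the velocity equation is
\begin{equation}\label{Eq:NS}
\partial_tv+\nu Av+\PP(v\cdot\nabla)v=\PP F,\qquad v(0)=v_0 .
\end{equation}
We use the standard facts that $D(A^s)\subset H^{2s}(\Omega)^2$ for $0\le s\le1$ and that $\PP$ maps $H^{1/4}(\Omega)^2$ boundedly into $D(A^{1/8})$, see \cite{FM}. By a \emph{solution} on $[0,T]$ we mean one with
\[
v\in C([0,T];D(A^{15/16})),\qquad\theta\in C([0,T];H_0^1),\qquad v,\theta\in L^2(0,T;H^2)\cap H^1(0,T;L^2).
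\]

The first lemma says that, as long as the velocity is bounded, a large force dominates all other terms of the equation in a weak norm.

\begin{Lemma}\label{lem:drift}
Let $v$ solve \eqref{Eq:NS} on $[0,T]$ with $\|v\|_{L^4}\le C_*$ and $\|F\|\le C_*k$, where $k\ge1$. Then there is $C$, depending on $C_*$ but not on $k$, such that for almost every $t$ and all $c\in H^{1/4}(\Omega)^2$
\[
\|A^{15/16}v\|\le Ck,\qquad\|v\|_{H^1}\le Ck^{14/15},\qquad|\ip{\partial_tv-\PP F}{c}|\le Ck^{14/15}\|c\|_{H^{1/4}}.
\]
\end{Lemma}
\begin{proof}
Let $S=\max_{[0,T]}\|A^{15/16}v\|$. By Sobolev embedding and interpolation,
\[
\|(v\cdot\nabla)v\|\le C_*\|\nabla v\|_{L^4}\le C\|A^{3/4}v\|\le CS^{4/5}.
\]
The function $t\mapsto\|A^{15/16}e^{-\nu tA}\|$ is integrable on $(0,\infty)$, so Duhamel's formula gives $S\le C(k+S^{4/5})$. Hence $S\le Ck$, and $\|A^{7/8}v\|\le Ck^{14/15}$ by interpolation. It remains to note that $|\ip{Av}{c}|\le\|A^{7/8}v\|\,\|A^{1/8}\PP c\|$.
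\end{proof}

Near $\Gamma$ we use coordinates $(x,z)$, where $z$ is the distance to $\Gamma$ and $x$ is the arc length parameter of the nearest point of $\Gamma$. The metric is $\ell^2dx^2+dz^2$ with $\ell=1-z\varkappa(x)$, where $\varkappa$ is the curvature. The wall layer and the virtual wall are
\[
B=\{0<z<d\},\qquad\Sigma=\{z=d\}.
\]
Functions on $\Sigma$ are regarded as periodic functions of $x$.

Let $\KK$ be a finite union of pairwise disjoint cells, and let $\OO'$ be an open disc with closure in $\OO\setminus\KK$. The width $d<1$ is always so small that the coordinates are valid near $\overline B$ and that $\overline B$ does not meet $\KK\cup\overline{\OO'}$. Our \emph{potential flows} are the elements of
\[
\mathcal P=\{\nabla^\perp\GG g\ :\ g\in C_c^\infty(\OO')\}.
\]
They are irrotational outside $\OO'$ and may slip along $\Gamma$. Part (b) below is a form of Runge's theorem.

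\begin{Lemma}\label{lem:Runge}
\begin{enumerate}[(a)]
\item There is a linear map $g\mapsto F[g]$ from $C_c^\infty(\OO')$ to the smooth vector fields vanishing outside $\OO$ such that $\curl F[g]=g$. In particular, $\PP F[g]=\nabla^\perp\GG g$.
\item If $r\in C^\infty(\Sigma)$ and $h$ is harmonic near $\KK$, then $(r,\nabla^\perp h|_\KK)$ is a limit in $C^1(\Sigma)\times C(\KK)^2$ of pairs $(\GG g|_\Sigma,\nabla^\perp\GG g|_\KK)$ with $g\in C_c^\infty(\OO')$.
\end{enumerate}
\end{Lemma}
\begin{proof}
(a) Fix $g_e\in C_c^\infty(\widetilde\OO\setminus\overline\Omega)$ with integral one. The function $g-(\int g)g_e$ has integral zero in the disc $\widetilde\OO$. By Bogovski\u{\i}'s formula it is the curl of a field in $C_c^\infty(\widetilde\OO)^2$ that depends linearly on $g$. Restrict this field to $\Omega$.

(b) For $d'>d$, consider the harmonic function on $\{0<z<d'\}$ that equals $0$ on $\Gamma$ and $r(x)$ on $\{z=d'\}$. By the Schauder estimates it stays bounded in $C^2$ as $d'\downarrow d$, so its trace on $\Sigma$ tends to $r$ in $C^1$. We may therefore assume that $h$ is also defined and harmonic in a layer wider than $B$, with $h|_\Gamma=0$ and $h|_\Sigma=r$.

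Multiplying $h$ by a cutoff equal to one near $\overline B\cup\KK$, we see that $h=\GG g_1$ near this set for some $g_1\in C_c^\infty(\Omega')$, where $\Omega'=\Omega\setminus(\overline B\cup\KK)$. Suppose that a continuous functional annihilates all pairs coming from $g\in C_c^\infty(\OO')$. Applied to the Green function, it gives a function of the pole that is harmonic in $\Omega'$ and vanishes in $\OO'$. Since $\Omega'$ is connected, this function vanishes identically. The functional thus annihilates the pair coming from $g_1$, and the Hahn--Banach theorem applies.
\end{proof}

\subsection{The Virtual Wall and Boundedness of the Velocity}

For $f\in H^1(B)$, let $Ef\in H^1(\Omega)$ be the function that is harmonic in $B$, equals $f$ on $\Gamma$, and vanishes on $\Omega\setminus B$. Define
\[
\mathcal W=\{\phi\in H^3(B)\ :\ \phi=\partial_z\phi=0\text{ on }\Gamma,\ \ \phi=0\text{ on }\Sigma\}.
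\]
These are the stream functions of no-slip flows that do not cross $\Sigma$. Green's formula gives
\begin{equation}\label{Eq:orth}
\ip{\Delta\phi}{Ef}_B=0\qquad\text{for all }\phi\in\mathcal W,\ f\in H^1(B).
\end{equation}
We will test the vorticity equation with a function of the form $\omega-E\omega$, which vanishes on $\Gamma$. By \eqref{Eq:orth}, the time derivative does not see the correction $E\omega$. The next lemma shows that the viscous term remains coercive.

\begin{Lemma}\label{lem:coercive}
There are $c,C>0$ such that the following holds for all small $d$. If $\phi\in\mathcal W$ and $\omega=\Delta\phi$, then
\begin{equation}\label{Eq:coercive}
\begin{gathered}
\ip{\nabla\omega}{\nabla(\omega-E\omega)}_B\ge c\|\nabla\omega\|_B^2,\\
\|\nabla E\omega\|\le C\|\nabla\omega\|_B,\qquad\|\nabla\phi\|_{L^4(B)}\le Cd^{1/2}\|\omega\|_B .
\end{gathered}
\end{equation}
Moreover, for all $f\in H^1(\Omega)$,
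\begin{equation}\label{Eq:E}
\|\nabla Ef\|\le Cd^{-1/2}\|f\|_{H^1},\qquad\|Ef\|_{L^4}\le Cd^{1/2}\|\nabla Ef\|.
\end{equation}
\end{Lemma}
\begin{proof}
Dilation by $1/d$ turns $B$ into a periodic strip $S$ of width one and period $|\Gamma|/d$. We first give $S$ the flat metric, define $\Delta$ and $E$ accordingly, and expand in a real Fourier series in $x$. For a frequency $\lambda\ge0$, put $[f,g]=\int_0^1(f'g'+\lambda^2fg)\,dz$ and
\[
s_0(z)=\frac{\sinh\lambda(1-z)}{\sinh\lambda},\qquad s_1(z)=\frac{\sinh\lambda z}{\sinh\lambda},
\]
with the obvious limits at $\lambda=0$. In this computation, norms and inner products are those of $L^2(0,1)$.

Write the Fourier coefficient of $\omega$ as $as_0+\omega^\circ$, where $\omega^\circ=bs_1+\omega^\bullet$ and $\omega^\bullet\in H_0^1(0,1)$. Then $as_0$ is the coefficient of $E\omega$, and
\[
[\omega^\circ,\omega^\circ]=b^2\lambda\coth\lambda+[\omega^\bullet,\omega^\bullet]\ge b^2+\pi^2\|\omega^\bullet\|^2,\qquad[as_0,\omega^\circ]=-\frac{ab\lambda}{\sinh\lambda}.
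\]
The flat version of \eqref{Eq:orth} reads $a\|s_0\|^2=-b\ip{s_1}{s_0}-\ip{\omega^\bullet}{s_0}$. We have $\ip{s_1}{s_0}\ge0$, and $\sinh t\ge t$ gives $\|s_0\|\ge\lambda/(\sqrt3\sinh\lambda)$. Therefore
\[
[as_0,\omega^\circ]\ge-\sqrt3\,|b|\,\|\omega^\bullet\|\ge-\frac{\sqrt3}{2\pi}[\omega^\circ,\omega^\circ],
\qquad\text{so}\qquad[as_0+\omega^\circ,\omega^\circ]\ge\tfrac12[\omega^\circ,\omega^\circ].
\]
The same orthogonality gives $|a|\,\|s_0\|\le\|\omega^\circ\|$. Since $\|s_0\|^2\ge c/(1+\lambda)$ and $\omega^\circ(0)=0$,
\[
[as_0,as_0]=a^2\lambda\coth\lambda\le C(1+\lambda^2)\|\omega^\circ\|^2\le C[\omega^\circ,\omega^\circ].
\]
We now sum over the frequencies, apply Poincar\'e's inequality to $E\omega$ and $\omega-E\omega$, and use regularity for the Dirichlet problem on $S$. This yields
\begin{equation}\label{Eq:flat}
\ip{\nabla\omega}{\nabla(\omega-E\omega)}_S\ge c\|\omega\|_{H^1(S)}^2\ge c'\|\phi\|_{H^3(S)}^2,\qquad\|\phi\|_{H^2(S)}\le C\|\omega\|_S,
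\end{equation}
with constants independent of the period.

For the true dilated metric, $\|\ell-1\|_{C^2(S)}\le Cd$. Its Laplacian thus differs from the flat one by $O(d)$ as an operator $H^3\to H^1$ and $H^2\to L^2$. Its Dirichlet form differs from the flat one by $O(d)$ on $H^1$. By the Lax--Milgram lemma the same holds for its operator $E$. The space $\mathcal W$ is the same for both metrics. Hence \eqref{Eq:flat} persists for small $d$, with other constants.

By the Cauchy--Schwarz inequality, \eqref{Eq:flat} also implies $\|\phi\|_{H^3(S)}\le C\|\nabla\omega\|_S$. Using $H^1(S)\subset L^4(S)$ and scaling back, we obtain \eqref{Eq:coercive} and the second inequality of \eqref{Eq:E}. For the first one, compare $Ef$ with $(1-z/d)f$ by the Dirichlet principle and use $\|f\|_B^2\le Cd\|f\|_{H^1}^2$.
\end{proof}

Finitely many actuators can fix the stream function on $\Sigma$ only up to a small remainder $r$. We will have no useful bound on $\partial_tr$, because the potential flows move vorticity very fast. The remainder therefore creates thin boundary layers on $\Gamma$. The following corrector absorbs them, with estimates that do not involve $\partial_tr$.

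\begin{Lemma}\label{lem:corrector}
Let $r\in H^1(0,T;H^{1/2}(\Sigma))\cap L^2(0,T;H^{5/2}(\Sigma))$ satisfy $r(0)=0$ and $\|r(t)\|_{H^1(\Sigma)}\le\delta$. There is $\varphi\in H^1(0,T;H^1(B))\cap L^2(0,T;H^3(B))$ with
\[
\varphi(0)=0,\qquad\varphi=\partial_z\varphi=0\text{ on }\Gamma,\qquad\varphi=r\text{ on }\Sigma,
\]
such that $\omega_2=\Delta\varphi$ vanishes for $z\ge d/2$. If $\omega_2$ is extended by zero to $\Omega$, then for almost every $t$ each of
\begin{gather*}
\|\nabla\varphi\|_{L^4(B)},\qquad\|\partial_x\partial_z\varphi\|_{L^\infty(z<d/2)},\qquad\|z\partial_x\omega_2\|_{L^\infty},\qquad\|z^2\partial_z\omega_2\|_{L^\infty},\\
\|(\partial_t-\nu\Delta)\omega_2\|_{H^{-1}(\Omega)},\qquad\|\nabla\GG\omega_2\|_{L^\infty(\Omega)},\qquad\|\GG\omega_2\|_{H^{3/2}(\Sigma)}
\end{gather*}
is at most $C_d\delta$. The constant $C_d$ depends on $d$, but not on $r$ or $T$.
\end{Lemma}
\begin{proof}
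In this proof a function is called \emph{small} if it and each of its $x$-derivatives are bounded by a constant times $\delta$, uniformly in $t$. The constants may depend on $d$ and on the order of the derivative.

Let $h(t)$ be harmonic in $B$ with $h=0$ on $\Gamma$ and $h=r$ on $\Sigma$. Then $\|\nabla h\|_{L^4(B)}\le C_d\|h\|_{H^{3/2}(B)}\le C_d\delta$. By local regularity, all spatial derivatives of $h$ are small on $\{z\le d/2\}$. In particular, $s=-\partial_zh|_\Gamma$ is small. We have to add to $h$ a function that vanishes on $\partial B$ and has $z$-derivative $s$ on $\Gamma$.

For a small function $\sigma(t,x)$, to be chosen below, put
\[
\Phi_0(t,x,z)=-\int_0^t\sqrt{\frac{\nu}{\pi\tau}}\;e^{-\tau-z^2/(4\nu\tau)}\,\sigma(t-\tau,x)\,d\tau,\qquad I\sigma=-\Phi_0|_{z=0}.
\]
Then $\partial_t\Phi_0+\Phi_0=\nu\partial_z^2\Phi_0$ and $\partial_z\Phi_0|_{z=0}=\sigma$. The operator $I^2$ is convolution with $\nu e^{-t}$, so $\partial_tI^2=\nu-I^2$. The kernel above is bounded in $L^1(d\tau)$ uniformly in $z>0$. The substitution $\tau=z^2\tau'$ shows that the same holds after applying $z^m\partial_z^{m+1}$, for $m=0,1,2$. Thus
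\begin{equation}\label{Eq:layer}
\Phi_0,\quad\partial_z\Phi_0,\quad z\partial_z^2\Phi_0,\quad z^2\partial_z^3\Phi_0\qquad\text{are small}.
\end{equation}

Since $Ef$ depends only on $f|_\Gamma$, we can define on $\Gamma$ the operator
\[
\NN f=\partial_z(Ef)|_\Gamma-(\partial_z\ell^{-1/2})|_\Gamma\,f .
\]
It maps $H^{m+1}(\Gamma)$ boundedly into $H^m(\Gamma)$ for every $m$, and it commutes with $I$. Let $\chi(z)$ be a smooth cutoff equal to one for $z\le d/4$ and to zero for $z\ge d/2$. We choose
\[
\sigma=s-\NN Is,\qquad\sigma_1=\NN^2I^2s,\qquad\Phi=\chi\,(\ell^{-1/2}\Phi_0+z\sigma_1),\qquad\varphi=h+\Phi-E\Phi .
\]
The functions $\sigma$, $\sigma_1$ and $\partial_t\sigma_1=\NN^2(\nu-I^2)s$ are small. Clearly $\varphi=0$ on $\Gamma$ and $\varphi=r$ on $\Sigma$. Since $\Phi|_\Gamma=-I\sigma$,
\[
\partial_z\varphi|_\Gamma=-s+\sigma+\NN I\sigma+\sigma_1=0 .
\]
We have $\omega_2=\Delta\Phi$, and all spatial derivatives of $E\Phi$ in $B$ are small. The first four bounds now follow from \eqref{Eq:layer}. The last two hold because $\GG\omega_2$ equals $\Phi$ minus the harmonic extension of $\Phi|_\Gamma$ to $\Omega$.

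For the fifth bound, note that the factor $\ell^{-1/2}$ removes the first-order normal derivative from the Laplacian:
\[
\Delta(\ell^{-1/2}f)=\ell^{-1/2}\partial_z^2f+\mathcal Tf,
\]
where $\mathcal T$ has smooth coefficients and differentiates only in $x$. Consequently
\[
(\partial_t-\nu\Delta)\Phi=-\chi(\ell^{-1/2}+\nu\mathcal T)\Phi_0-\nu[\Delta,\chi](\ell^{-1/2}\Phi_0)+(\partial_t-\nu\Delta)(\chi z\sigma_1).
\]
The commutator is supported in $\{z\ge d/4\}$. By \eqref{Eq:layer}, the gradient of the right-hand side is bounded by $C_d\delta$. Applying $\Delta$ gives the bound in $H^{-1}$.

Finally, $\sigma(0)=0$ and $\sigma\in H^1(0,T;H^m(\Gamma))$ for every $m$. Hence $\partial_t\Phi_0$ is given by the same integral with $\partial_t\sigma$ in place of $\sigma$. The kernel bounds and the equation for $\Phi_0$ then give the stated regularity of $\Phi$. That of $h$ and $E\Phi$ follows from elliptic regularity.
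\end{proof}

We can now prove the central estimate. Its essential feature is that $d$, $\delta$ and $W$ do not depend on the potential flow $\nabla^\perp\GG g$.

\begin{Proposition}\label{prop:wall}
For every $R_1>0$ there are $d,\delta,W>0$ with the following property. For every $Q>0$ there are a gain $K>0$ and an orthogonal projection $\Pi$ of $L^2(\Omega)$ onto a finite-dimensional subspace of $C_c^\infty(\OO')$ such that the following holds.

Let $g$ be a $C^1$ function on $[0,T]$ with values in a finite-dimensional subspace of $C_c^\infty(\OO')$ and with $g(0)=0$. Let $v$ solve \eqref{Eq:NS} with
\[
F=F_0+F[\,\partial_tg-K\Pi(\curl v-g)\,],
\]
and assume that on $[0,T]$
\[
\|F_0\|\le R_1,\qquad\|\nu\Delta g-v\cdot\nabla g\|\le Q,\qquad\|\psi-\psi_0\|_{H^1(\Sigma)}\le\delta .
\]
Then on $[0,T]$
\begin{equation}\label{Eq:W}
\|v-\nabla^\perp\GG g\|_{L^4(\Omega)}\le W,\qquad\|\psi-\psi_0-\GG g\|_{H^{3/2}(\Sigma)}\le W .
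\end{equation}
\end{Proposition}
\begin{proof}
The constants $c$ and $C$ in this proof are independent of $d$, $\delta$, $Q$ and $g$. Set $K=Q^2$. The space $L^2(\OO')$ has an orthonormal basis contained in $C_c^\infty(\OO')$. By Rellich's theorem, the projection $\Pi$ onto sufficiently many basis functions satisfies
\begin{equation}\label{Eq:Pi}
\|f-\Pi f\|_{\OO'}\le Q^{-1}\|f\|_{H^1}\qquad\text{for all }f\in H^1(\Omega).
\end{equation}

\emph{Step 1. Splitting the vorticity.} Apply Lemma \ref{lem:corrector} to $r=(\psi-\psi_0)|_\Sigma$, and put
\[
\omega_1=\curl v-g-\omega_2,\qquad\omega^\circ=\omega_1-E\omega_1\in H_0^1(\Omega),\qquad D^2=\|\nabla\omega_1\|^2+d^{-1}.
\]
Then $\omega_1\in C([0,T];L^2)\cap L^2(0,T;H^1)\cap H^1(0,T;H^{-1})$, and $\omega_1(0)=\Delta\psi_0$ is bounded in $H^1$. For almost every $t$ we have $\phi=\psi-\psi_0-\varphi\in\mathcal W$ and $\omega_1=\Delta\psi_0+\Delta\phi$ in $B$. We apply \eqref{Eq:coercive} to $\phi$ and \eqref{Eq:E} to $\Delta\psi_0$. Since $\omega^\circ=\omega_1$ outside $B$, Young's and Poincar\'e's inequalities give
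\begin{equation}\label{Eq:D}
\ip{\nabla\omega_1}{\nabla\omega^\circ}\ge cD^2-Cd^{-1},\qquad\|\omega_1\|_{H^1}+\|\nabla\omega^\circ\|+\|\nabla E\omega_1\|\le CD .
\end{equation}

\emph{Step 2. The enstrophy identity.} By \eqref{Eq:orth}, the function $\omega_1(t)-\omega_1(0)$ is orthogonal to the range of $E$. The time derivative of any mollification of $\omega_1$ in time is therefore orthogonal to this range as well. Passing to the limit in the mollification, we obtain $\ip{\partial_t\omega_1}{\omega^\circ}=\frac12\frac{d}{dt}\|\omega_1\|^2$.

Put $f_g=\nu\Delta g-v\cdot\nabla g$. Since $\omega_2=0$ in $\OO'$, the curl of \eqref{Eq:NS} is
\[
(\partial_t+v\cdot\nabla-\nu\Delta)(\omega_1+\omega_2)+K\Pi\omega_1=\curl F_0+f_g\qquad\text{in }H^{-1}(\Omega).
\]
We test this with $\omega^\circ$. Using $\ip{v\cdot\nabla\omega^\circ}{\omega^\circ}=0$ and $\omega^\circ=\omega_1$ in $\OO'$, we get
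\begin{equation}\label{Eq:enstrophy}
\begin{aligned}
&\frac12\frac{d}{dt}\|\omega_1\|^2+\nu\ip{\nabla\omega_1}{\nabla\omega^\circ}+K\|\Pi\omega_1\|^2\\
&\qquad=\ip{E\omega_1}{v\cdot\nabla\omega^\circ}_B-\ip{v\cdot\nabla\omega_2}{\omega^\circ}_B-\ip{(\partial_t-\nu\Delta)\omega_2}{\omega^\circ}\\
&\qquad\quad+\ip{\curl F_0}{\omega^\circ}+\ip{f_g}{\omega_1}.
\end{aligned}
\end{equation}
Apart from the term $f_g$, the velocity outside $B$ has disappeared.

\emph{Step 3. Estimates.} For small $d$ we have $\|\omega_1(0)\|^2<d^{-3/2}$. Consider an initial time interval on which $\|\omega_1\|^2\le d^{-3/2}$. In $B$ we have $\psi=\psi_0+\phi+\varphi$. If $\delta$ is small in terms of $d$, then \eqref{Eq:coercive} gives
\[
\|v\|_{L^4(B)}\le C+Cd^{1/2}d^{-3/4}+C_d\delta\le Cd^{-1/4}.
\]
By \eqref{Eq:E} and \eqref{Eq:D}, the first term on the right of \eqref{Eq:enstrophy} is at most $Cd^{1/4}D^2$.

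For the second term, Lemma \ref{lem:corrector} gives
\[
z|v\cdot\nabla\omega_2|=z\ell^{-1}|\partial_x\psi\,\partial_z\omega_2-\partial_z\psi\,\partial_x\omega_2|\le C_d\delta\big(z^{-1}|\partial_x\psi|+|\partial_z\psi|\big),
\]
and the left-hand side vanishes for $z\ge d/2$. Both $\partial_x\psi$ and $\omega^\circ$ vanish on $\Gamma$, and $\|\phi\|_{H^2(B)}\le C_d\|\Delta\phi\|_B\le C_d$. Hardy's inequality thus yields
\[
\|z^{-1}\partial_x\psi\|_{\{z<d/2\}}\le C\|\partial_x\partial_z\psi\|_{\{z<d/2\}}\le C_d,\qquad\|z^{-1}\omega^\circ\|_B\le CD .
\]
So the second term is at most $C_d\delta D$. By Lemma \ref{lem:corrector} the same bound holds for the third. The fourth term is at most $CD$. By \eqref{Eq:Pi}, the fifth is at most
\[
Q\|\Pi\omega_1\|+\|\omega_1\|_{H^1}\le K\|\Pi\omega_1\|^2+\tfrac14+CD .
\]

Take $d$ small enough to absorb $Cd^{1/4}D^2$, and then $\delta$ so small that $C_d\delta\le1$. With \eqref{Eq:D} we arrive at
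\[
\frac{d}{dt}\|\omega_1\|^2+c\|\omega_1\|^2\le Cd^{-1}.
\]
Hence $\|\omega_1\|^2\le C_1d^{-1}$, where $C_1$ is independent of $d$. We require of $d$ also that $C_1d^{-1}<d^{-3/2}$. By continuity the bound then holds on all of $[0,T]$. Since $\psi-\GG g=\GG\omega_1+\GG\omega_2$, elliptic regularity and Lemma \ref{lem:corrector} give \eqref{Eq:W}.
\end{proof}

\subsection{Jets and Boundedness of the Temperature}\label{ssec:jets}

We next connect each temperature sensor to $\OO$ by an irrotational jet.

\begin{Lemma}\label{lem:jets}
Let Assumption \ref{ass:sensors} hold. There are pairwise disjoint cells $G_1,\dots,G_{n_\theta}$, disjoint from the cells of the velocity weights, with the following property. For each $i$ there are a function $q_i$ harmonic near $G_i$ and nonnegative functions $\varrho_i\in C_c^\infty(\operatorname{int}G_i)$ and $\chi_i\in C_c^\infty(\OO\cap\operatorname{int}G_i)$ such that $\varrho_i>0$ on $\operatorname{supp}\bar c_i$, $\int\bar c_i\nabla q_i\ne0$, and $J_i=-\nabla^\perp q_i$ satisfies
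\begin{equation}\label{Eq:weight}
(J_i\cdot\nabla\varrho_i+\varrho_i)(\,\cdot-s)\le C\chi_i\qquad\text{for all small }s\in\R^2 .
\end{equation}
\end{Lemma}
\begin{proof}
Finitely many disjoint cells do not disconnect $\Omega$. We may therefore join the temperature cells to $\OO$ by arcs, one at a time, and thicken the resulting sets. This gives smooth Jordan domains whose closures lie in $\Omega$, are pairwise disjoint, and avoid the velocity cells. Each domain contains one temperature cell and has a boundary point in $\OO$.

Fix such a domain $G^0$, let $D$ be its temperature cell, and drop the index. Map $G^0$ conformally onto the strip $\{|\operatorname{Im}|<1\}$ by a function $f_0$ that sends the chosen boundary point to $-\infty$. For some $p_0$, the set $\{\operatorname{Re}f_0\le p_0+1\}$ lies in $\OO$. Choose a rectangle $[p_0-1,p_1]\times[-p_2,p_2]$ in the strip with $f_0(D)$ in its interior.

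For small $\varepsilon$, the function $f=f_0+\varepsilon(\xi_1+\mathrm i\xi_2)$ still maps a compact neighborhood $Z\subset G^0$ of $D$ conformally onto this rectangle, and $Z\cap\{\operatorname{Re}f\le p_0\}\subset\OO$. Since $\int\bar c\ne0$, we can choose $\varepsilon$ so that $\int\bar cf'\ne0$. Write $f=q^*+\mathrm iq$. Then $\int\bar c\nabla q\ne0$ and $J=\nabla q^*$.

Set $\varrho=\varrho^*(q^*)\varrho^{**}(q)$ on $Z$ and $\varrho=0$ elsewhere. Here the factors are smooth and nonnegative, are compactly supported in $(p_0-1,p_1)$ and $(-p_2,p_2)$, and make $\varrho$ positive on $D$. We also require $(\varrho^*)'\le-\varrho^*/\min_Z|J|^2$ on $[p_0,p_1]$, which holds for a decaying exponential times a nonincreasing cutoff. Then
\[
J\cdot\nabla\varrho+\varrho=\big(|J|^2(\varrho^*)'+\varrho^*\big)\varrho^{**}\le0
\]
outside a compact subset of $\OO\cap G^0$. Take a nonnegative $\chi\in C_c^\infty(\OO\cap G^0)$ equal to one near this subset. Finally, let $G\subset G^0$ be a cell whose interior contains $Z$ and $\operatorname{supp}\chi$.
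\end{proof}

Let $X_*>0$ and $\eta\in(0,1/4]$ be given. Add a constant to $q_i$ so that $\ip{q_i}{\bar c_i}=0$, and put $\mathbf n_i=\int\bar c_i\nabla q_i$. For a large number $\alpha$, define the vector $s_i=-\mathbf n_i/(\alpha|\mathbf n_i|^2)$ and the translated profiles
\[
\tau_i[X]=\alpha q_i(\,\cdot-Xs_i),\qquad J_i[X]=J_i(\,\cdot-Xs_i),\qquad\varrho_i[X]=\varrho_i(\,\cdot-Xs_i).
\]
If the temperature equals $\tau_i[X]$, the sensor reads $H_i(X)=\ip{\tau_i[X]}{\bar c_i}$. We have $H_i(0)=0$ and
\[
H_i'(X)=\ip{\tau_i[X]}{s_i\cdot\nabla\bar c_i}=|\mathbf n_i|^{-2}\,\mathbf n_i\cdot\int\bar c_i\,\nabla q_i(\,\cdot-Xs_i).
\]
The translations $Xs_i$ tend to zero as $\alpha\to\infty$. We fix $\alpha$ so large that, for $|X|\le X_*+1$, the profiles are defined near $G_i$, $\varrho_i[X]$ is supported in $\operatorname{int}G_i$ and positive on $\operatorname{supp}\bar c_i$, inequality \eqref{Eq:weight} holds with $s=Xs_i$, and
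\begin{equation}\label{Eq:H}
|H_i'(X)-1|\le\eta/2 .
\end{equation}

The heaters will impose the profile $\tau_i[X_i]$ at the upstream end of the jet, through the law
\begin{equation}\label{Eq:heater}
u_\theta=-\Lambda^2\sum_i\chi_i\,\Pi'\big(\chi_i(\theta-\tau_i[X_i])\big).
\end{equation}
The next result shows that a fast jet carries this profile to the sensor, no matter how quickly the jet is translated.

\begin{Proposition}\label{prop:heat}
There is $\Theta>0$ with the following property. For every $W>0$ there are $\Lambda\ge1$ and an orthogonal projection $\Pi'$ of $L^2(\Omega)$ onto a finite-dimensional subspace of $C_c^\infty(\Omega)$ such that the following holds. Let $(v,\theta)$ solve \eqref{Eq:Bouss}, \eqref{Eq:heater} on $[0,T]$, where $X_i\in C^1([0,T])$ and $|X_i|\le X_*$.
\begin{enumerate}[(a)]
\item We have $\|\theta\|\le\Theta$ on $[0,T]$.
\item If in addition
\begin{equation}\label{Eq:jet}
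\|v-\Lambda J_i[X_i]-\dot X_is_i\|_{L^4(G_i)}\le W+1\qquad\text{for }t_0/4\le t\le T,
\end{equation}
then, with $\gamma_i=\ip{\theta}{s_i\cdot\nabla\bar c_i}$,
\begin{equation}\label{Eq:gain}
|y_i^\theta-H_i(X_i)|\le1,\qquad|\gamma_i-1|\le\eta\qquad\text{for }t_0/2\le t\le T.
\end{equation}
\end{enumerate}
\end{Proposition}
\begin{proof}
Write $u_\theta=-\Lambda^2\sum_i\chi_i^2(\theta-\tau_i[X_i])+f_1$. Given $\Lambda$ and $\varepsilon\in(0,1]$, Rellich's theorem and duality allow us to choose $\Pi'$ so that $\|f_1\|_{H^{-1}}\le\varepsilon(1+\|\theta\|)$. The constants below do not depend on $\Lambda$, so $\Pi'$ can be chosen last.

(a) Let $\tau_*$ bound all $|\tau_i[X]|$ on $G_i$, and put $\theta^\sharp=\operatorname{sign}(\theta)(|\theta|-\tau_*)_+$. We test \eqref{Eq:heat} with $\theta^\sharp$. The transport term vanishes and $(\theta-\tau_i[X_i])\theta^\sharp\ge0$. Thus
\[
\frac12\frac{d}{dt}\|\theta^\sharp\|^2+\kappa\|\nabla\theta^\sharp\|^2\le C\|\nabla\theta^\sharp\|+C\varepsilon\|\nabla\theta^\sharp\|^2 .
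\]
For a fixed small $\varepsilon$ this gives a bound $\Theta$ that is independent of $v$, $W$ and $\Lambda$.

(b) We drop $i$ and $[X_i]$ from the notation. On $G$ put $\tilde\theta=\theta-\tau$, $\zeta=\varrho\tilde\theta$ and $w=v-\Lambda J-\dot Xs$. The velocity $\dot Xs$ cancels the time derivatives of the translated profiles. Since $J\cdot\nabla\tau=0$ and $\Delta\tau=0$,
\[
(\partial_t+v\cdot\nabla-\kappa\Delta)\tau=w\cdot\nabla\tau,\qquad(\partial_t+v\cdot\nabla)\varrho=(\Lambda J+w)\cdot\nabla\varrho .
\]
Testing the equation for $\tilde\theta$ with $\varrho^2\tilde\theta$ gives
\begin{align*}
\frac12\frac{d}{dt}\|\zeta\|^2+\kappa\|\nabla\zeta\|^2+\Lambda^2\|\chi\zeta\|^2
&=\int_G\tilde\theta\zeta\,(\Lambda J+w)\cdot\nabla\varrho+\kappa\|\tilde\theta\nabla\varrho\|^2\\
&\quad+\ip{f_\theta+f_1-w\cdot\nabla\tau}{\varrho\zeta}.
\end{align*}
We have $\tilde\theta\zeta\ge0$ and $\|\tilde\theta\|_G\le C$. By \eqref{Eq:weight}, the term containing $J$ is at most
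\[
-\Lambda\|\zeta\|^2+C\Lambda\|\chi\zeta\|\le-\Lambda\|\zeta\|^2+\Lambda^2\|\chi\zeta\|^2+C .
\]
By \eqref{Eq:jet} and $\|\zeta\|_{L^4}\le C\|\nabla\zeta\|$, the remaining terms are at most $C+C(1+W)\|\nabla\zeta\|$. Hence $\frac{d}{dt}\|\zeta\|^2+2\Lambda\|\zeta\|^2\le C(1+W)^2$ for $t\ge t_0/4$. For $t\ge t_0/2$ it follows that
\[
\|\theta-\tau\|^2_{\operatorname{supp}\bar c}\le Ce^{-\Lambda t_0/2}+C(1+W)^2\Lambda^{-1}.
\]
For large $\Lambda$, this and \eqref{Eq:H} imply \eqref{Eq:gain}.
\end{proof}

\section{Robust Output Regulation}\label{Sec:ROR}

We first state the control problem. We then present the controller and the algorithm for choosing its parameters, and finally prove that it solves the problem.

\medskip
\noindent\textbf{The Semiglobal Robust Output Regulation Problem.} Given $R\ge1$, $t_0>0$ and a continuous function $\EE:[t_0,\infty)\to(0,\infty)$, find a finite-dimensional controller with finitely many actuators and sensors such that:
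\begin{enumerate}[(I)]
\item The closed-loop system has a unique global solution, and its state and inputs are bounded on $[0,\infty)$.
\item The regulation error satisfies \eqref{Eq:goal}.
\item The same controller achieves (I) and (II) for all data in $\DD_R$.
\end{enumerate}
\medskip

The velocity outputs will respond to the controller like single integrators, and the temperature outputs like double integrators. The following lemma supplies the corresponding scalar feedback laws.

\begin{Lemma}\label{lem:loops}
There are absolute constants $c_0\in(0,1/2]$ and $C_0\ge1$ with the following property. Let $\mu>0$ be a function on $[t_*,T]$ such that $1/\mu$ has Lipschitz constant at most $c_0$, and let $f\in L^\infty(t_*,T)$.
\begin{enumerate}[(a)]
\item If $\dot e=-\mu e+f$ and $e(t_*)=0$, then $\mu|e|\le2\|f\|_{L^\infty}$.
\item If $\ddot e=u+f$, $u=-\mu^2(3e-8Y)$, $\dot Y=\mu(e-3Y)$ and $e(t_*)=Y(t_*)=0$, then
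\[
|u|+\mu^2|e|+\mu|\dot e|+\mu^2|Y|\le C_0\big(\mu(t_*)|\dot e(t_*)|+\|f\|_{L^\infty}\big).
\]
\end{enumerate}
\end{Lemma}
\begin{proof}
Let a prime denote differentiation with respect to the new time $\int\mu\,dt$, and note that $|\dot\mu/\mu^2|\le c_0$. In (a) we have $(\mu e)'=-(1-\dot\mu/\mu^2)\mu e+f$, which gives the claim. In (b), the vector $\mathbf x=(\mu^2e,\mu\dot e,\mu^2Y)^T$ satisfies
\[
\mathbf x'=\begin{bmatrix}0&1&0\\-3&0&8\\1&0&-3\end{bmatrix}\mathbf x+\frac{\dot\mu}{\mu^2}\operatorname{diag}(2,1,2)\,\mathbf x+\begin{bmatrix}0\\f\\0\end{bmatrix}.
\]
The constant matrix has characteristic polynomial $(\lambda+1)^3$. For small $c_0$, a quadratic Lyapunov function of this matrix gives the estimate.
\end{proof}

Put $t_1=t_0/2$. Given $\mu_0>0$, we call a gain $\mu:[0,\infty)\to[\mu_0,\infty)$ \emph{admissible} if $\mu(t_1)=\mu_0$ and $1/\mu$ has Lipschitz constant at most $c_0$. Fix a smooth ramp $b:\R\to[0,1]$ with $b(t)=0$ for $t\le0$ and $b(t)=1$ for $t\ge t_0/4$.

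The controller uses additional wall measurements $y_j^v=\ip{v}{c_j}$, $n_v<j\le n$, which are defined below. It stores its velocity readings at time $0$ and its temperature errors at time $t_1$, and it forms the modified errors
\begin{align*}
e_j^v(t)&=(y_j^v-y_{ref,j}^v)(t)-(1-b(t))\,(y_j^v-y_{ref,j}^v)(0),&&j\le n_v,\\
e_j^v(t)&=y_j^v(t)-y_j^v(0),&&n_v<j\le n,\\
e_i^\theta(t)&=(y_i^\theta-y_{ref,i}^\theta)(t)-(1-b(t-t_1))\,(y_i^\theta-y_{ref,i}^\theta)(t_1),&&t\ge t_1 .
\end{align*}
Each of them starts from zero. For $t\ge t_0$, the first and third lines are the components of $y-y_{ref}$.

\medskip
\noindent\textbf{The Virtual Wall Controller} has the state $(a_j,X_i,\dot X_i,Y_i)$, with $a_j(0)=0$ and $X_i=\dot X_i=Y_i=0$ on $[0,t_1]$. Its dynamics are
\begin{subequations}\label{Eq:controller}
\begin{align}
\dot a_j&=-\mu e_j^v,&&t\ge0,\\
\ddot X_i&=-\mu^2(3e_i^\theta-8Y_i),\qquad\dot Y_i=\mu(e_i^\theta-3Y_i),&&t\ge t_1 .
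\end{align}
The state determines the potential flow
\begin{equation}\label{Eq:U}
U=\sum_{j=1}^na_jU_j+\sum_{i=1}^{n_\theta}\big(b(t)\Lambda V_i(X_i)+\dot X_iS_i\big),\qquad g=\curl U .
\end{equation}
The heat input is \eqref{Eq:heater}, and the force input is
\begin{equation}\label{Eq:force}
u_v=F[\,\partial_tg-K\Pi(\curl v-g)\,].
\end{equation}
\end{subequations}
The derivative $\partial_tg$ is evaluated from the controller equations, so no measurement is differentiated in time. The terms $\Pi\curl v$ and $\Pi'(\chi_i\theta)$ require finitely many smoothly weighted averages of $v$ and $\theta$ in $\OO$. The parameters are chosen in the following order.

\medskip
\noindent\textbf{I\ \ The Temperature Profiles:}\\
Set $X_*=3R+4$ and $\eta=1/(4C_0)$. Construct the profiles of Section \ref{ssec:jets}, and take $\Theta$ from Proposition \ref{prop:heat}. Let $\KK$ be the union of the cells $G_i$ and the cells of the velocity weights, and choose the disc $\OO'$.

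\medskip
\noindent\textbf{II\ \ The Virtual Wall:}\\
Take $d,\delta,W$ from Proposition \ref{prop:wall} with $R_1=R(1+\Theta)$. We may assume that $W\ge\|v_0\|_{L^4}$ for all data. Let $\phi_1,\phi_2,\dots$ be the real orthonormal trigonometric basis in $x$, ordered by frequency, and let $P_N$ be the projection onto its first $N$ elements. Choose $N$ so that
\begin{equation}\label{Eq:N}
\|r-P_Nr\|_{H^1(\Sigma)}\le\frac{\delta}{4W}\|r\|_{H^{3/2}(\Sigma)}\qquad\text{for all }r\in H^{3/2}(\Sigma).
\end{equation}
Put $n=n_v+N$ and define the wall measurements
\[
y^v_{n_v+m}=\int\psi(x,d)\phi_m(x)\,dx=\ip{v}{c_{n_v+m}},\qquad c_{n_v+m}=\mathbf 1_B\,\ell^{-1}\phi_m\nabla^\perp z\in H^{1/4}(\Omega)^2,
\]
for $m=1,\dots,N$. The second equality follows by integrating $\partial_z\psi$ across $B$, and it holds for every $v\in L^2_\sigma$.

\medskip
\noindent\textbf{III\ \ The Jet Speed and the State Bounds:}\\
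Take $\Lambda$ and $\Pi'$ from Proposition \ref{prop:heat}. Choose $C_\Lambda$ so that
\begin{equation}\label{Eq:CLambda}
\big|\ip{\theta}{(v-\dot X_is_i)\cdot\nabla\bar c_i+\kappa\Delta\bar c_i}+\ip{f_\theta}{\bar c_i}\big|+R+(R+1)\|\dot b\|_{L^\infty}\le C_\Lambda
\end{equation}
whenever $\|\theta\|\le\Theta$, $|X_i|\le X_*$ and the inequality in \eqref{Eq:jet} holds. Set
\[
k_0=4C_0C_\Lambda,\qquad L=2(k_0+C_\Lambda),\qquad a_*=2R+2+\max_{j\le n}\big(R\|c_j\|+W\|c_j\|_{L^{4/3}}\big).
\]
We will show that the controller state stays in the box
\begin{equation}\label{Eq:box}
|a_j|\le a_*,\qquad|X_i|\le X_*,\qquad|\dot X_i|\le L .
\end{equation}

\medskip
\noindent\textbf{IV\ \ The Actuator Shapes:}\\
Associate with each $\nabla^\perp\GG g\in\mathcal P$ the pair $(\GG g|_\Sigma,\nabla^\perp\GG g|_\KK)$ in $\mathcal Y=H^1(\Sigma)\times C(\KK)^2$. The functionals $\ip{\cdot}{c_j}$, $j\le n$, depend only on this pair and act continuously on $\mathcal Y$. Define the targets
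\begin{gather*}
\widehat U_j=(0,\mathbf d_j)\quad(j\le n_v),\qquad\widehat U_{n_v+m}=(\phi_m,0),\\
\widehat V_i(X)=(0,\mathbf 1_{G_i}J_i[X]),\qquad\widehat S_i=(0,\mathbf 1_{G_i}s_i).
\end{gather*}
Here $\mathbf d_j$ is constant on the cell of $c_j$, vanishes on the rest of $\KK$, and satisfies $\ip{\mathbf d_j}{c_{j'}}=\delta_{jj'}$ for $j'\le n_v$. It exists by Assumption \ref{ass:sensors}(i).

For every $\varepsilon>0$ there are $U_j,S_i\in\mathcal P$ and polynomials $V_i(X)$ with coefficients in $\mathcal P$ whose pairs are within $\varepsilon$ of the targets, uniformly for $|X|\le X_*$, and which satisfy
\begin{equation}\label{Eq:biorth}
\ip{U_j}{c_{j'}}=\delta_{jj'},\qquad\ip{V_i(X)}{c_j}=\ip{S_i}{c_j}=0\qquad(j,j'\le n).
\end{equation}
Indeed, arbitrarily good approximations exist by Lemma \ref{lem:Runge}(b) and the Weierstrass theorem. The targets satisfy \eqref{Eq:biorth}, so the matrix $(\ip{U_j}{c_{j'}})$ is close to the identity. We multiply the $U_j$ by its inverse, and then subtract small combinations of the $U_j$ from $V_i(X)$ and $S_i$.

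Fix $\varepsilon$ so small that
\begin{equation}\label{Eq:cross}
(n+n_\theta)\,\varepsilon\,\Theta\,\|\nabla\bar c_i\|\le\frac1{8C_0}\qquad\text{for all }i,
\end{equation}
and that, on the box \eqref{Eq:box} and for $0\le b\le1$, the flow \eqref{Eq:U} satisfies
\begin{equation}\label{Eq:shapes}
\|\GG g-P_N\GG g\|_{H^1(\Sigma)}\le\frac\delta4,\qquad\|U-b\Lambda J_i[X_i]-\dot X_is_i\|_{L^4(G_i)}\le1 .
\end{equation}

\medskip
\noindent\textbf{V\ \ The Damping in the Control Region:}\\
Let $M=W+1+\max\|U\|_{L^4(\Omega)}$, where the maximum is taken over the same set. Let $Q$ bound $\|\nu\Delta g-v\cdot\nabla g\|$ on this set for all $\|v\|_{L^4}\le M$. Take $K$ and $\Pi$ from Proposition \ref{prop:wall}.

\medskip
The inputs now range over fixed finite-dimensional spaces, and only the gain remains to be chosen.

\begin{Theorem}\label{thm:main}
Let $\Omega\subset\R^2$ be smooth, bounded and simply connected, let $\OO$ be its intersection with a disc centered on $\Gamma$, and let Assumption \ref{ass:sensors} hold. Given $R\ge1$ and $t_0>0$, design the controller \eqref{Eq:controller}, \eqref{Eq:heater} by Steps {\rm I--V}. Then there are $\mu_0,C>0$ such that, for every admissible gain $\mu$ and all data in $\DD_R$, the closed-loop system has a unique global solution, and
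\begin{gather}
\|v\|_{H^1}+\|\theta\|_{H^1}+|(a,X,\dot X,Y)|+\|u_v\|_{L^\infty}+\|u_\theta\|_{L^\infty}\le C\qquad\text{for }t\ge0,\label{Eq:bounded}\\
|y(t)-y_{ref}(t)|\le\frac C{\mu(t)}\qquad\text{for }t\ge t_0 .\label{Eq:error}
\end{gather}
For every continuous $\EE>0$ there is an admissible gain with $C/\mu\le\EE$ on $[t_0,\infty)$, and this gain is bounded if $\inf\EE>0$. Hence the controller solves the semiglobal robust output regulation problem.
\end{Theorem}

\begin{proof}
On $[0,t_1]$ and on $[t_1,\infty)$, the closed-loop system is a semilinear parabolic equation coupled to ordinary differential equations. On the set $\{|X_i|<X_*+1\}$, its nonlinear terms are locally Lipschitz from $D(A^{15/16})\times H_0^1\times\R^{n+3n_\theta}$ to $L^2_\sigma\times L^2\times\R^{n+3n_\theta}$, locally uniformly in time. The usual contraction argument \cite[Ch.~3]{Henry} and maximal $L^2$ regularity give a unique local solution. It can be continued as long as it stays bounded in the first space and $|X_i|\le X_*$.

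Put $k=k_0\mu_0$, with $\mu_0$ large. Let $[0,T]$ be an interval on which the solution exists, \eqref{Eq:box} holds, and
\begin{equation}\label{Eq:boot}
\|\psi-\psi_0\|_{H^1(\Sigma)}\le\delta,\qquad\|v\|_{L^4}\le M,\qquad|\dot a_j|\le k,\qquad|\ddot X_i|\le k .
\end{equation}
All these quantities are continuous in time, also at $t_1$, and all the inequalities are strict at $t=0$. We show that they are strict on $[0,T]$ once $\mu_0$ exceeds a threshold that is independent of $T$, $\mu$ and the data. In Steps 1--4, the constants $C$ may depend on the choices in {\rm I--V}, but not on $\mu_0$ or $\mu$.

\emph{Step 1. The state.} Proposition \ref{prop:heat}(a) gives $\|\theta\|\le\Theta$. Thus $F_0=\beta\theta\hat e_2+f_v$ satisfies $\|F_0\|\le R_1$, and Proposition \ref{prop:wall} applies:
\begin{equation}\label{Eq:own}
\|v-U\|_{L^4}\le W,\qquad\|\psi-\psi_0-\GG g\|_{H^{3/2}(\Sigma)}\le W .
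\end{equation}
In particular, $\|v\|_{L^4}<M$. Together with \eqref{Eq:shapes}, the first bound gives \eqref{Eq:jet}. Hence \eqref{Eq:gain} holds for $t_1\le t\le T$.

Next, $\|f_\theta+u_\theta\|\le C$ and
\[
\|v\cdot\nabla\theta\|\le M\|\nabla\theta\|_{L^4}\le C\|\theta\|^{1/4}\|\Delta\theta\|^{3/4}.
\]
Testing \eqref{Eq:heat} with $-\Delta\theta$ gives $\frac d{dt}\|\nabla\theta\|^2+\kappa\|\Delta\theta\|^2\le C$. Consequently
\begin{equation}\label{Eq:thetaH1}
\|\theta\|_{H^1}+\|\partial_t\theta\|_{H^{-1}}\le C .
\end{equation}
The total force $F=F_0+u_v$ satisfies $\|F\|\le Ck$, and $\|\PP F-\partial_tU\|\le C$ by Lemma \ref{lem:Runge}(a). Lemma \ref{lem:drift} therefore gives $\|A^{15/16}v\|\le Ck$ and
\begin{equation}\label{Eq:follow}
\|v\|_{H^1}\le Ck^{14/15},\qquad|\ip{\partial_tv-\partial_tU}{c}|\le Ck^{14/15}\|c\|_{H^{1/4}} .
\end{equation}

\emph{Step 2. The velocity outputs.} By \eqref{Eq:biorth} we have $\ip{U}{c_j}=a_j$. So \eqref{Eq:follow} yields $\dot e_j^v=-\mu e_j^v+O(k^{14/15})$, and Lemma \ref{lem:loops}(a) gives
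\begin{equation}\label{Eq:ev}
|\dot a_j|=\mu|e_j^v|\le Ck^{14/15},\qquad|e_j^v|\le C\mu_0^{-1/15}\qquad(j\le n).
\end{equation}
For large $\mu_0$ we get $|\dot a_j|<k$ and $|e_j^v|\le1$. The latter implies $|y_j^v|\le2R+R\|c_j\|+1$. Since $a_j=y_j^v-\ip{v-U}{c_j}$, it follows from \eqref{Eq:own} that $|a_j|<a_*$.

\emph{Step 3. The virtual wall.} The first $N$ Fourier coefficients of $r=(\psi-\psi_0)|_\Sigma$ are the errors $e_j^v$ with $j>n_v$. We estimate them by \eqref{Eq:ev}. For the remaining coefficients we write $r=(r-\GG g)+\GG g$ and use \eqref{Eq:N}, \eqref{Eq:own} and \eqref{Eq:shapes}. For large $\mu_0$ this gives
\[
\|r\|_{H^1(\Sigma)}\le C\mu_0^{-1/15}+\frac\delta4+\frac\delta4<\delta .
\]

\emph{Step 4. The temperature outputs.} There is nothing to prove for $t\le t_1$, so let $t_1\le t\le T$. As $\bar c_i$ vanishes on $\OO$,
\begin{equation}\label{Eq:ydot}
\dot y_i^\theta=\ip{\theta}{v\cdot\nabla\bar c_i+\kappa\Delta\bar c_i}+\ip{f_\theta}{\bar c_i}.
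\end{equation}
Since $X_i(t_1)=0$, \eqref{Eq:gain} gives $|y_i^\theta(t_1)|\le1$. The stored temperature error is thus at most $R+1$. By \eqref{Eq:CLambda},
\begin{equation}\label{Eq:edot}
|\dot e_i^\theta-\gamma_i\dot X_i|\le C_\Lambda,\qquad\text{and in particular}\qquad|\dot e_i^\theta(t_1)|\le C_\Lambda .
\end{equation}
The right-hand side of \eqref{Eq:ydot} is absolutely continuous in time, and
\[
\ddot y_i^\theta=\ip{\partial_tv}{\theta\nabla\bar c_i}+\ip{\partial_t\theta}{v\cdot\nabla\bar c_i+\kappa\Delta\bar c_i}+\ip{\partial_tf_\theta}{\bar c_i}.
\]
By \eqref{Eq:thetaH1} and \eqref{Eq:follow}, this equals $\ip{\partial_tU}{\theta\nabla\bar c_i}+O(k^{14/15})$.

Up to a term bounded by $C$, the field $\partial_tU$ equals $\sum_j\dot a_jU_j+\sum_{i'}\ddot X_{i'}S_{i'}$. On $G_i$ this sum differs from $\ddot X_is_i$ by at most $(n+n_\theta)\varepsilon k$. Using \eqref{Eq:gain} and \eqref{Eq:cross}, we conclude that $\ddot e_i^\theta=\ddot X_i+f_i$, where
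\[
|f_i|\le\eta k+\frac k{8C_0}+Ck^{14/15}\le\frac k{2C_0}
\]
for large $\mu_0$. Lemma \ref{lem:loops}(b) and $\mu(t_1)=\mu_0$ now give
\begin{equation}\label{Eq:etheta}
|\ddot X_i|+\mu^2|e_i^\theta|+\mu|\dot e_i^\theta|+\mu^2|Y_i|\le C_0\mu_0C_\Lambda+\frac k2=\frac{3k}4 .
\end{equation}
Thus $|\ddot X_i|<k$ and $|\dot e_i^\theta|\le k_0$. By \eqref{Eq:edot} and $\gamma_i\ge3/4$, we get $|\dot X_i|\le\frac43(k_0+C_\Lambda)<L$. If $\mu_0\ge k_0$, then also $|e_i^\theta|\le1$, so $|y_i^\theta|\le2R+2$. Finally, \eqref{Eq:H} and \eqref{Eq:gain} give $\frac78|X_i|\le|H_i(X_i)|\le2R+3$. Hence $|X_i|<X_*$.

\emph{Step 5. Conclusion.} Fix $\mu_0\ge2/(c_0t_0)$ large enough for Steps 2--4. All inequalities in \eqref{Eq:box} and \eqref{Eq:boot} are then strict on $[0,T]$. Step 1 and \eqref{Eq:etheta} bound the solution in the continuation space, independently of $T$. By continuity the solution is global, and all the estimates above hold on $[0,\infty)$. Since the inputs range over finite-dimensional spaces, this proves \eqref{Eq:bounded}. The estimate \eqref{Eq:error} follows from \eqref{Eq:ev} and \eqref{Eq:etheta}.

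Given $\EE$, define $\mu$ by
\[
\frac1{\mu(t)}=\min\Big\{\frac1{\mu_0},\ \inf_{t'\ge t_0}\Big(\frac{\EE(t')}C+c_0|t-t'|\Big)\Big\},
\]
with $C$ from \eqref{Eq:error}. The right-hand side is positive and has Lipschitz constant at most $c_0$. It equals $1/\mu_0$ at $t_1$, because $c_0t_0/2\ge1/\mu_0$. So $\mu$ is admissible and has the stated properties.
\end{proof}

\section{Exact Tracking and Boundary Control of the Room}\label{Sec:room}

The bound \eqref{Eq:bounded} does not depend on the tolerance. We can therefore let the tolerance tend to zero.

\begin{Corollary}\label{cor:exact}
Under the assumptions of Theorem \ref{thm:main}, for all data in $\DD_R$ there are inputs $u_v,u_\theta$, bounded on $[0,\infty)$ and with values in the same finite-dimensional spaces, such that the solution of \eqref{Eq:Bouss} is bounded in $H^1$ and $y(t)=y_{ref}(t)$ for all $t\ge t_0$.
\end{Corollary}
\begin{proof}
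Apply the theorem with $\EE\equiv1/m$, $m\in\mathbb N$. By \eqref{Eq:bounded}, a subsequence of the inputs converges weakly-$*$ in $L^\infty(0,\infty)$. By the bounds in the proof of the theorem and maximal regularity, the solutions are bounded in $L^2(0,T;H^2)\cap H^1(0,T;L^2)$ for every $T$. The Aubin--Lions lemma gives a further subsequence that converges in $C([0,T];L^2)\cap L^2(0,T;H^1)$ for every $T$. The limit solves \eqref{Eq:Bouss} with the limiting inputs, obeys the same bounds, and has the required output.
\end{proof}

The usual extension of the domain turns this into a statement about boundary control.

\begin{Corollary}\label{cor:boundary}
Let $\Omega_0\subset\R^2$ be smooth, bounded and simply connected, and let the inlet $\Gamma_I$ be any nonempty open arc of $\partial\Omega_0$. Let the weights satisfy conditions {\rm(i)} and {\rm(ii)} of Assumption \ref{ass:sensors} on disjoint cells in $\Omega_0$. Suppose that $v_0=0$, $\theta_0\in H_0^1(\Omega_0)$, and that \eqref{Eq:data} holds on $\Omega_0$ for some $R$. Then for every $t_0>0$ the Boussinesq equations in $\Omega_0$, with $u_v=0$ and $u_\theta=0$, have a global solution from $(v_0,\theta_0)$ that is bounded in $H^1(\Omega_0)$, vanishes on $\partial\Omega_0\setminus\Gamma_I$, and satisfies $y(t)=y_{ref}(t)$ for all $t\ge t_0$.
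\end{Corollary}
\begin{proof}
Push a compact part of $\Gamma_I$ smoothly outward to obtain a simply connected domain $\Omega\supset\Omega_0$, and place $\OO$ in the duct $\Omega\setminus\overline{\Omega_0}$. Extend the data by zero, apply Corollary \ref{cor:exact}, and restrict the solution to $\Omega_0$.
\end{proof}

The boundary inputs in Corollary \ref{cor:boundary} are the traces of $v$ and $\theta$ on $\Gamma_I$. They are produced by finitely many actuators in the duct, but they need not be combinations of finitely many fixed boundary profiles. In the same way, Theorem \ref{thm:main} gives robust feedback regulation of the room, with the duct playing the role of the dynamic actuator in \cite{HPH}.

As an example, take the unit square of \cite[Sec.~4]{HPH} with slightly rounded corners, and attach a duct to its inlet. Let the outputs be the mean horizontal velocity over $[\frac38,\frac48]\times[\frac28,\frac38]$ and a smoothly weighted mean temperature over $[\frac18,\frac28]\times[\frac58,\frac68]$. Assumption \ref{ass:sensors} holds. The references $1+0.5\sin 2t$ and $-1+\sin t+0.3\cos2t$, used there for the linearized model, can thus be tracked by the nonlinear flow, and so can any multiples of them. This holds at all Reynolds, Grashof and Prandtl numbers, and no spectral condition has to be checked.

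\section{Conclusion}\label{Sec:conclusion}

We solved a semiglobal robust output regulation problem for interior velocity and temperature averages of the nonlinear Boussinesq equations in smooth, simply connected planar domains with no-slip walls. The controller is finite-dimensional, acts in an arbitrarily small region at the wall, and needs only bounds on the parameters and the signals. The key step is to regulate finitely many near-wall velocity averages along with the true outputs. This keeps the remaining dynamics bounded, however large the control flows are elsewhere in the room.

The result is qualitative. We have not estimated the number of actuators or the size of the inputs, and Runge approximation can make the inputs very large. Measurement noise, domains with corners or obstacles, and the Robin inlet and stress-free outlet of \cite{HPH} are not covered. The method is two-dimensional, since it relies on the absence of vortex stretching.

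\end{document}
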